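# The 2-WL Graph Convolution Matches 2-WL on Small Color Classes and on All Subgraph Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damke, Melnikov and Hüllermeier proved that their 2-WL-GNN is strictly more discriminative than the 1-dimensional Weisfeiler-Lehman (WL) test, and left its relation to the 2-dimensional test open. We raise their lower bound from 1-WL to 2-WL in two settings. First, 2-WL-GNNs have exactly the discriminative power of 2-WL on graphs whose color classes contain at most seven vertices. The number seven is optimal. Second, on arbitrary graphs, 2-WL-GNNs of neighborhood radius two count every unlabeled subgraph without isolated vertices that 2-WL counts, except for the 7-cycle, which needs radius three. Both results hold for the unmodified convolution operator with a single channel.

## 1 Introduction

A model that predicts properties of molecules or social networks can only use structure that it is able to tell apart. For graph neural networks (GNNs), this ability is commonly measured against the Weisfeiler-Lehman (WL) tests. Networks that aggregate over vertex neighborhoods are bounded by 1-WL [11, 16]. The Folklore 2-WL test is much stronger. Maron et al. [10] match it with a network that stores a feature for every ordered pair of vertices.

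Damke et al. [7] proposed a cheaper architecture, the 2-WL-GNN. It keeps only pairs of vertices within a neighborhood radius $r$. It also forgets the order within each pair, and the order of the two edges in each aggregated walk. Their main result is that 2-WL-GNNs are strictly more discriminative than 1-WL. They ask how these networks relate to 2-WL and what role the radius plays.

Later guarantees mostly concern *ordered* pairs. Zhou et al. [18] show that the ordered radius-$r$ tests form a strict hierarchy below 2-WL. They prove that radius two counts cycles of length at most six, paths with at most four edges and three further patterns, and that radius three counts 7-cycles. Barceló et al. [3] analyze an ordered test on edges. Zhang et al. [17] characterize the subgraph counts of several architectures that store all ordered pairs.

These guarantees do not transfer to 2-WL-GNNs, because forgetting the order can lose information. Without a radius, unordered refinement is Cameron's Jordan stabilization [5]. Muzychuk et al. [13] construct stable unordered colorings that do not arise from stable ordered ones. Qian and Morris [15] use the same update for semidefinite programs and show that its ordered version yields strictly finer partitions.

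We prove that 2-WL-GNNs nevertheless reach the upper bound 2-WL in two settings.

1. If $G$ has color classes of size at most seven, then 2-WL-GNNs distinguish $G$ from exactly the same graphs as 2-WL does (Theorem 4.1). This fails for size eight.
2. On arbitrary graphs, 2-WL-GNNs of radius three count exactly the unlabeled patterns that 2-WL counts. Radius two misses only the 7-cycle (Theorem 4.7). Thus the finite list of [18] extends to all patterns that 2-WL counts, and it does so for a weaker architecture.

We also show that a constant-factor enlargement of the input gives the operator the power of the ordered test on all graphs (Proposition 4.10).

Section 2 describes the power of 2-WL-GNNs by a refinement algorithm. Section 3 establishes the limitations that make our bounds optimal. Section 4 proves the main results, and Section 5 lists open questions.

## 2 Preliminaries

Graphs are finite, simple and undirected. Vertices and edges carry labels from fixed finite sets, and *unlabeled* means that there is one label of each kind. We write $\{\!\{\cdot\}\!\}$ for multisets, $\odot$ for the entrywise product and $C_m$ for the cycle of length $m$.

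A family of networks distinguishes two graphs if one of its members gives them different outputs. As in [7], $\phi\succeq\psi$ means that $\phi$ distinguishes all pairs of graphs that $\psi$ distinguishes. We write $\phi\equiv\psi$ for equal discriminative power (DP), and $\phi\succ\psi$ for strictly greater DP.

### 2.1 Ordered and Unordered Weisfeiler-Lehman Refinement

Fix $r\in\{1,2,\dots\}\cup\{\infty\}$. Two vertices, possibly equal, are *close* if a path of length at most $r$ joins them. For $r=\infty$ this means that they lie in the same component. Let $\Gamma_r(u,v)$ be the set of vertices close to both $u$ and $v$.

**Definition 2.1.** The *unordered refinement* $\mathsf U_r$ colors the close pairs $uv=\{\!\{u,v\}\!\}$. The color $\chi^{(0)}(uv)$ records whether $uv$ is a loop ($u=v$), an edge or neither, together with the label of the vertex or edge. Further,

$$\chi^{(t+1)}(uv)=\Big(\chi^{(t)}(uv),\ \big\{\!\!\big\{\,\{\!\{\chi^{(t)}(uw),\chi^{(t)}(wv)\}\!\}\ \big|\ w\in\Gamma_r(u,v)\big\}\!\!\big\}\Big).\tag{1}$$

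The *ordered refinement* $\mathsf O_r$ colors close tuples $(u,v)$ and replaces the inner multiset by a tuple. A refinement distinguishes two graphs if their color histograms differ for some $t$.

For finite $r$, $\mathsf O_r$ has the DP of the test in [18]. The 2-WL test is the ordered refinement in which all pairs count as close.

A coloring $c$ of the close pairs of two graphs $G,H$ is *stable* if it refines $\chi^{(0)}$ and any two pairs of equal color, in the same graph or not, have the same multiset in (1), computed with $c$. It is a *certificate* if, in addition, each color occurs equally often in $G$ and $H$.

A refinement fails to distinguish $G$ and $H$ iff a certificate exists. In one direction, run the refinement on the disjoint union until the partition stops changing. In the other, a stable coloring refines every $\chi^{(t)}$, by induction. We abbreviate $c(vv)$ to $c(v)$.

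**Lemma 2.2.** *Let $c$ be stable for $\mathsf U_r$.*

- *(a) The color $c(uv)$ determines $\{\!\{c(u),c(v)\}\!\}$ and the distance of $u$ and $v$. The color $c(v)$ determines $\{\!\{c(vw)\mid w\text{ close to }v\}\!\}$.*
- *(b) For $w\in\Gamma_r(u,v)$, the color $c(w)$ is determined by $c(uv)$ and $\{\!\{c(uw),c(wv)\}\!\}$.*
- *(c) If $c(u)\ne c(v)$, then $c(u)$ and $c(uv)$ determine the multiset of tuples $(c(uw),c(wv))$ with $w\in\Gamma_r(u,v)$.*

*Proof.* (a) For $u\ne v$, only the terms $w=u$ and $w=v$ of (1) contain a loop color. The terms for a loop $vv$ are $\{\!\{c(vw),c(vw)\}\!\}$. Distances follow by induction: a close pair has distance $s\ge2$ iff its distance is not smaller and some $w$ has distances $\{\!\{1,s-1\}\!\}$ to its ends.

(b) The four ends of $uw$ and $wv$ have the colors $c(u),c(v),c(w),c(w)$. Apply (a).

(c) By (b), each term determines $c(w)$. Of its two colors, $c(uw)$ is the one whose ends are colored $\{\!\{c(u),c(w)\}\!\}$. ∎

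By (a), stable vertex colors refine the 1-WL colors, and certificates restrict to smaller radii. Part (a) holds for the ordered tests as well, with the same proof. Ordered colors determine unordered ones by induction on $t$. Hence

$$\mathsf U_r\preceq\mathsf U_{r'}\quad(r\le r'),\qquad \mathsf U_r\preceq\mathsf O_r\preceq\text{2-WL}.$$

For $r=\infty$, part (a) shows that the color of a vertex determines the color histogram of its component. A certificate therefore pairs the components of $G$ with those of $H$, and restricts to a certificate for each such pair.

An $\mathsf O_\infty$ certificate extends to a 2-WL certificate by giving the color $(c(u),c(v))$ to each tuple with ends in different components. The extension is stable because the vertex colors outside the components of $u$ and $v$ are obtained by subtracting histograms. Thus $\mathsf O_\infty\equiv$ 2-WL.

### 2.2 The 2-WL Graph Convolution

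**Definition 2.3** ([7]). A *2-WL-GNN* of finite radius $r$ assigns a row vector $Z[uv]$ to each close pair. Initially, loops and edges carry one-hot encodings of their labels in separate coordinates, and all other pairs carry $\mathbf 0$. A layer computes

$$Z'[uv]=\sigma\Big(Z[uv]W_{\mathrm L}+\big(Z[uv]W_{\mathrm F}\big)\odot\sum_{w\in\Gamma_r(u,v)}\sigma_\Gamma\big((Z[uw]+Z[wv])W_\Gamma\big)\Big).$$

The output is a function of the multiset of final vectors.

The next proposition lets us work with $\mathsf U_r$ in place of networks. The idea of obtaining injectivity from generic weights and analytic activations is taken from [1, 4].

**Proposition 2.4.** *The 2-WL-GNNs of radius $r$ have the same DP as $\mathsf U_r$. Moreover, there is one sequence of layers, with output width one and logistic activations, such that for all $r$ and $t$ the first $t+1$ layers followed by sum pooling distinguish exactly the graphs with different $\chi^{(t)}$ histograms.*

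*Proof.* In any network, the feature after $t$ layers is a function of $\chi^{(t)}$. This gives the upper bound.

Let $\sigma=\sigma_\Gamma$ be the logistic function. The functions $\lambda\mapsto\sigma(\lambda s)$, $s>0$, are linearly independent. Indeed, letting $\lambda\to\infty$ shows that the coefficients of a vanishing combination sum to zero. Then $1-\sigma(\lambda s)\sim e^{-\lambda s}$ forces the coefficient of the smallest $s$ to vanish. A nonzero analytic function has countably many zeros, so we obtain:

$(*)$ For every countable set $S$ of positive reals, there is a $\lambda>0$ such that the numbers $\sigma(\lambda s)$, $s\in S$, are linearly independent over $\mathbb Q$.

We maintain the following invariant over all graphs and radii. After $t+1$ layers, the feature is an injective function of $\chi^{(t)}$, and its countably many values are positive and linearly independent over $\mathbb Q$. The sum of the features then determines the histogram.

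In the first layer take $W_{\mathrm F}=0$. Its values are $1/2$ and one freely selectable number in $(0,1)$ per label, so the invariant can be met.

For the induction step, note that $Z[uw]+Z[wv]$ determines its two summands up to order. By $(*)$, we can choose $W_\Gamma$ so that the sum $m$ over $w$ determines the multiset in (1). Choose $a>0$ so that $(z,m)\mapsto z(a+m)$ is injective on the occurring values of $(Z[uv],m)$. This is possible because any two of them exclude at most one $a$. Finally, put $W_{\mathrm F}=\lambda$ and $W_{\mathrm L}=\lambda a$, where $\lambda$ is given by $(*)$ for the numbers $z(a+m)$. ∎

## 3 Limitations of the 2-WL Convolution

We first determine which hypotheses a comparison with 2-WL needs.

**Definition 3.1.** The *color class size* of $G$ is the largest number of vertices in one component of $G$ that have the same final $\mathsf U_\infty$ color.

This number is at most the size of the largest 1-WL color class, so an upper bound on it is cheap to check.

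The first limitation is the radius. We use the cycles with which Zhou et al. [18] separate the ordered tests.

**Proposition 3.2.** *For finite $r$, the cycle $C_{6r+2}$ and the disjoint union of two copies of $C_{3r+1}$ are distinguished by $\mathsf U_{r+1}$ but not by $\mathsf U_r$. The same holds for a labeling of these graphs with color class size at most four.*

*Proof.* In a cycle of length greater than $3r$, three pairwise close vertices lie on a path of length at most $r$, since one of the three arcs between them is longer than $r$. Hence the two-to-one covering maps from both graphs onto $C_{3r+1}$ map each set $\Gamma_r(u,v)$ bijectively onto its counterpart. Pulling back a stable coloring of $C_{3r+1}$ gives a certificate. This still works if one vertex of $C_{3r+1}$ and its preimages receive a special label. The distance to that label then leaves classes of size at most four.

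For a pair at distance $r+1$, count the vertices at distance $r$ from both ends. In $C_{3r+1}$ there is one more than in $C_{6r+2}$, namely the midpoint of the complementary arc. By Lemma 2.2(a), $\mathsf U_{r+1}$ detects this. ∎

The second limitation is the missing order. Its algebraic side has been studied in the theory of Jordan schemes [12, 13], where quaternions also occur [8]. What we need is an example with color classes as small as possible.

**Proposition 3.3.** *There are connected unlabeled graphs $G,H$ with 20 vertices and color class size eight that are distinguished by $\mathsf O_1$, and hence by 2-WL, but not by $\mathsf U_\infty$.*

*Proof.* Let $Q=\{\pm1,\pm i,\pm j,\pm k\}$ be the quaternion group, and let $\bar g$ be the class of $g$ modulo $\pm1$. The conjugates of $g$ are $g$ and $g^{-1}$. Both graphs have the vertices $x_g,y_g,z_{\bar g}$ for $g\in Q$. We call the letter of a vertex its *type*. Both graphs have the edges

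- $x_gz_{\bar g}$ and $y_gz_{\bar g}$ for all $g$,
- $x_gx_h$ for $g^{-1}h\in\{\pm i\}$,
- $y_gy_h$ for $g^{-1}h\in\{-1,\pm j\}$.

Give the pair $x_gy_h$ the *value* $g^{-1}h$ in $G$ and $h^{-1}g$ in $H$. It is an edge iff its value lies in $\{1,i,j,k\}$. The three types have degrees $7$, $8$ and $4$. Left multiplication by $Q$ acts by automorphisms and is transitive on each type. Thus the color classes have sizes $8,8,4$.

*A certificate for $\mathsf U_\infty$.* Give $x_gx_h$ and $y_gy_h$ the value $\{g^{-1}h,h^{-1}g\}$. Give a pair with an end of type $z$ the product of its two indices modulo $\pm1$. Color each pair by its types and its value. This refines $\chi^{(0)}$, and the two histograms agree. Left multiplication preserves colors and is transitive on the pairs of each color. It therefore suffices to compare (1) for one pair of each color in $G$ and in $H$.

For a pair $uv$ with $v$ of type $z$, take the same pair in both graphs. The color of $wv$ is determined by the colors of $uw$ and $uv$, and the colors at $u$ form the same multiset in both graphs. So the multisets in (1) agree.

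For the remaining colors, our representatives will agree modulo $\pm1$. The vertices $w$ of type $z$ then contribute equal terms.

Compare $x_1y_t$ in $G$ with $x_1y_{t^{-1}}$ in $H$. The vertex $x_g$ in $G$ and the vertex $x_{t^{-1}g^{-1}t}$ in $H$ both contribute the values $\{g^{\pm1}\}$ and $g^{-1}t$. The vertex $y_g$ in $G$ and the vertex $y_{g^{-1}}$ in $H$ both contribute $g$ and $\{(t^{-1}g)^{\pm1}\}$.

For $x_1x_t$, the vertices of type $x$ contribute equally in both graphs. Those of type $y$ contribute the terms $\{\!\{g,t^{-1}g\}\!\}$ in $G$ and $\{\!\{g,gt\}\!\}$ in $H$, with $g$ ranging over $Q$. These two families coincide because $\{\!\{tg,t^{-1}g\}\!\}=\{\!\{gt,gt^{-1}\}\!\}$ for every $g$. For $y_1y_t$, the same families occur with $G$ and $H$ exchanged. Hence the coloring is a certificate.

*Separation by $\mathsf O_1$.* In both graphs, the value of an edge $xy$ between the types $x$ and $y$ can be read off from common neighbors:

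- it is $1$ iff the ends have a common neighbor of type $z$;
- it is $i$ iff they have a common neighbor $x'$ of type $x$ such that $x'y$ has value $1$;
- it is $j$ iff they have a common neighbor $y'$ of type $y$ such that $xy'$ has value $1$;
- otherwise it is $k$.

So the $\mathsf O_1$ colors determine these values. In $G$, the tuple $(x_1,x_i)$ has the common neighbors $y_i$ and $y_k$, with value tuples $(i,1)$ and $(k,j)$.

Suppose that a tuple $(x,x')$ in $H$ has common neighbors with these value tuples. By symmetry, $x=x_1$. The tuple $(i,1)$ forces $x'=x_{-i}$, and the edge of value $k$ at $x_1$ leads to $y_{-k}$. But $x_{-i}y_{-k}$ has value $k(-i)=-j$, so it is not an edge. ∎

Together with the main result of [7], these propositions give

$$\text{1-WL}\prec\mathsf U_1\prec\mathsf U_2\prec\dots\prec\mathsf U_\infty\prec\text{2-WL}.$$

## 4 The Discriminative Power of the 2-WL Convolution

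We now prove lower bounds that meet the limitations of the previous section.

### 4.1 Graphs with Small Color Classes

**Theorem 4.1.** *Let $G$ have color class size at most seven, and let $H$ be any graph. Let $r$ be at least the diameter of every component of $G$ and $H$. Then a 2-WL-GNN of radius $r$ distinguishes $G$ from $H$ iff 2-WL does.*

By Proposition 3.3, seven cannot be replaced by eight. By Proposition 3.2, no fixed radius suffices.

By Proposition 2.4, we have to turn a $\mathsf U_\infty$ certificate into an $\mathsf O_\infty$ certificate. As explained in Section 2.1, we may assume that $G$ and $H$ are connected. Fix a certificate $c$ in which each vertex color, called a *class*, has at most seven vertices in each graph. By Lemma 2.2(c), order is lost only inside classes. We will restore it one class at a time.

For classes $X,Y$, an $X\times Y$ *matrix* means a pair of real matrices, one for $G$ and one for $H$. All operations act on both components. The 0/1 matrix of a color is called a *relation*. Let $\mathcal J_{XY}$ be the real span of the $X\times Y$ relations. Then $\mathcal J_{XY}^\top=\mathcal J_{YX}$, and $\mathcal J_{XX}$ consists of symmetric matrices and contains $I$. We use four basic properties; compare [13, Section 2].

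- **(J1)** A relation has a constant positive row sum, its *degree*, which is the same in both graphs. The same holds for column sums. In particular, a member of $\mathcal J_{XY}$ that vanishes in one graph is zero.
- **(J2)** If $X\ne Z$, then $\mathcal J_{XY}\mathcal J_{YZ}\subseteq\mathcal J_{XZ}$ for every $Y$.
- **(J3)** If $R,S\in\mathcal J_{XY}$, then $RS^\top+SR^\top\in\mathcal J_{XX}$.
- **(J4)** Suppose that a relation $R\in\mathcal J_{XY}$ forms a 2-regular graph on $X\cup Y$. Then all its cycles, in both graphs, have the same length. The pairs in $X\times Y$ at any given distance in this graph form a member of $\mathcal J_{XY}$.

Properties (J1) and (J2) follow from Lemma 2.2(a) and (c), and (J3) is stability. For (J4), the walks along $R$ are counted by $R^m$ if $X=Y$, and by $(RR^\top)^m$ and $(RR^\top)^mR$ otherwise. By (J2) and (J3), the supports of these matrices are unions of relations. Now apply (J1).

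**Definition 4.2.** A *completion* of a class $X$ is a space $\mathcal D$ of $X\times X$ matrices with the following properties.

- **(D1)** $\mathcal D$ contains $\mathcal J_{XX}$ and is closed under products and transposition. It has a basis of 0/1 matrices with disjoint supports, each with a constant row sum common to both graphs.
- **(D2)** $\mathcal D\,\mathcal J_{XZ}\subseteq\mathcal J_{XZ}$ for all $Z\ne X$.
- **(D3)** $\mathcal J_{XZ}\mathcal J_{ZX}\subseteq\mathcal D$ for all $Z\ne X$.

**Lemma 4.3.** *If every class has a completion, then 2-WL does not distinguish $G$ and $H$.*

*Proof.* Consider the block matrices whose diagonal blocks lie in the completions and whose other blocks lie in the spaces $\mathcal J_{XY}$. They are closed under multiplication by (D1)–(D3), the transpose of (D2), and (J2). Color each tuple by the 0/1 basis matrix whose support contains it. Closure under multiplication says that this coloring is stable for $\mathsf O_\infty$. The common row sums give equal histograms. ∎

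We construct completions in three cases, according to which relations are perfect matchings. The relation $I$ does not count as a perfect matching.

**Lemma 4.4.** *If a relation $M\in\mathcal J_{XY}$ with $Y\ne X$ is a perfect matching, then $X$ has a completion.*

*Proof.* Put $\mathcal D=\mathcal J_{XY}M^\top$, with the basis obtained from the relations. By (J2), $\mathcal J_{XX}\subseteq\mathcal D$ and $\mathcal J_{XX}\mathcal D\subseteq\mathcal D$. By (J3),

$$D+D^\top\in\mathcal J_{XX}\quad\text{and}\quad DD^\top\in\mathcal J_{XX}\qquad\text{for all }D\in\mathcal D .$$

Thus $\mathcal D$ is closed under transposition, and $\mathcal D\mathcal J_{XX}\subseteq\mathcal D$. Transposition permutes the basis, since the basis consists of the minimal nonzero 0/1 matrices in $\mathcal D$. Symmetric basis matrices lie in $\mathcal J_{XX}$. For (D1), only products of nonsymmetric basis matrices remain to be checked.

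If there is at most one nonsymmetric pair $D,D^\top$, closure follows from the displayed formulas and $D^2=(D+D^\top)D-D^\top D$.

Otherwise $|X|\ge5$. The row sums add up to $|X|\le7$, so some nonsymmetric basis matrix $P$ is a permutation matrix. All its powers lie in $\mathcal D$, because
$$P^{m+1}=(P+P^\top)P^m-P^{m-1}.$$
Having row sum one, they are basis matrices. Each power therefore equals $I$ or has no fixed point in either graph. Hence all cycles of $P$ have the same length $\ell\ge3$, which divides $|X|$.

If $\ell=|X|$, the powers of $P$ span $\mathcal D$, and closure follows. Otherwise $|X|=6$ and $\ell=3$. The basis then consists of $I$, two nonsymmetric pairs of permutation matrices, and one more symmetric permutation matrix $T$. The six matrices $P^m,P^mT$ are distinct members of $\mathcal D$, so they form the basis. Thus $P\mathcal D\subseteq\mathcal D$. Since also $T\mathcal D\subseteq\mathcal D$, we obtain (D1).

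For $Z=Y$, properties (D2) and (D3) follow from (D1) and $\mathcal J_{XY}=\mathcal DM$. For $Z\notin\{X,Y\}$, property (J2) gives

$$\mathcal D\mathcal J_{XZ}\subseteq\mathcal J_{XY}\mathcal J_{YZ}\subseteq\mathcal J_{XZ},\qquad
\mathcal J_{XZ}\mathcal J_{ZX}=\mathcal J_{XZ}(\mathcal J_{ZX}M)M^\top\subseteq\mathcal J_{XY}M^\top.\qquad∎$$

**Lemma 4.5.** *If two distinct relations $T_1,T_2\in\mathcal J_{XX}$ are perfect matchings, then $X$ has a completion.*

*Proof.* The union of the matchings consists of even cycles of length at least four. So it is a single cycle, and $|X|\in\{4,6\}$. The matchings generate a dihedral group of order $|X|$ that acts regularly on $X$ in both graphs. Let $\mathcal D$ be the span of this group.

For $|X|=4$, the four group elements are the relations. For $|X|=6$, the matrix $T_1T_2+T_2T_1\in\mathcal J_{XX}$ describes two triangles. They contain no perfect matching, so they form a single relation. The other relations are $I,T_1,T_2$ and $T_1T_2T_1$. This proves (D1). Property (D2) follows from (J2).

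Let $R,S\in\mathcal J_{XZ}$ with $Z\neq X$, and let $g$ be a group element. Since $gR\in\mathcal J_{XZ}$, property (J3) shows that $gRS^\top$ has a constant diagonal, with the same constant in both graphs. Thus $RS^\top$ is constant on the support of $g^\top$. As $g$ was arbitrary, (D3) holds. ∎

**Lemma 4.6.** *If neither Lemma 4.4 nor Lemma 4.5 applies to $X$, then $X$ has a completion.*

*Proof.* *Step 1: the relations inside $X$.* If there are at most three, then $\mathcal J_{XX}$ is spanned by $I$, the all-ones matrix and at most one further relation. These commute.

Suppose there are more than three. At most one relation other than $I$ has degree one, and none does if $|X|$ is odd. The degrees of the relations other than $I$ are therefore $(1,2,2)$ with $|X|=6$, or $(2,2,2)$ with $|X|=7$. By (J4), one relation is a cycle through all of $X$. For $|X|=6$ this uses that the complement of two disjoint triangles is bipartite. The four distance matrices of this cycle span $\mathcal J_{XX}$, and they commute.

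In both cases, $\mathcal J_{XX}$ is closed under products by (J3). Say that a class $Y\ne X$ *orients* $X$ if $RS^\top$ is nonsymmetric for some $R,S\in\mathcal J_{XY}$. If no class orients $X$, then $\mathcal J_{XX}$ is a completion. Assume from now on that $Y$ orients $X$.

*Step 2: the relations between $X$ and $Y$.* There are at least three. Otherwise $\mathcal J_{XY}$ would be spanned by one relation and the all-ones matrix, and every $RS^\top$ would be symmetric.

By (J1), the fraction of $X\times Y$ covered by a relation is a multiple of $1/\gcd(|X|,|Y|)$. Thus this gcd is at least three. Since no relation is a perfect matching, three possibilities remain:

- $\{|X|,|Y|\}=\{3,6\}$, with three relations of equal size;
- $|X|=|Y|=6$, with degrees $(2,2,2)$;
- $|X|=|Y|=7$, with degrees $(2,2,3)$.

In the last two cases, apply (J4) to a relation $R$ of degree two. Its cycles have length $14$ if $|X|=7$, and length $4$, $6$ or $12$ if $|X|=6$. Lengths $6$ and $14$ are impossible, since the antipodal pairs would form a perfect matching in $\mathcal J_{XY}$. Length $12$ is also impossible. In that case $R$, $RR^\top R$ and $(RR^\top)^2R$ would span $\mathcal J_{XY}$, and $Y$ would not orient $X$.

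So there are exactly three relations $R_0,R_1,R_2$. Each is a disjoint union of three complete bipartite graphs with sides of sizes $|X|/3$ and $|Y|/3$. Each of them splits $X$ into three *cells*.

The cells depend neither on the relation nor on $Y$. This is clear for $|X|=3$. For $|X|=6$, the matrix $R_iR_i^\top\in\mathcal J_{XX}$ is a multiple of $I+T$, where $T$ is the perfect matching formed by the cells. By assumption, $\mathcal J_{XX}$ contains only one perfect matching.

*Step 3: a cyclic order on the cells.* Work in one of the two graphs. Every $y\in Y$ defines a bijection $\pi_y$ from $\mathbb Z_3$ to the cells, where $\pi_y(i)$ is the $R_i$-neighborhood of $y$. Let $n_\pi$ be the number of $y$ with $\pi_y=\pi$.

Each bijection induces one of the two cyclic orders on the cells. Two bijections $\pi,\pi'$ with opposite orders agree at one index, and no third bijection has the same value there. Hence $n_\pi+n_{\pi'}=|Y|/3\le2$. It follows that $n_\pi$ depends only on the order induced by $\pi$, and one of two alternatives holds:

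- All $n_\pi$ equal $1$. Then all $R_iR_j^\top$ are symmetric in this graph, and $R_0^\top R_0\ne R_1^\top R_1$ there.
- Only one cyclic order occurs. Then $R_0^\top R_0=R_1^\top R_1$ in this graph.

Since $R_0^\top R_0-R_1^\top R_1\in\mathcal J_{YY}$, property (J1) shows that the same alternative holds in both graphs. As $Y$ orients $X$, it is the second.

Let $C$ be the 0/1 matrix with $C(x,x')=1$ iff the cell of $x$ is the successor of the cell of $x'$. Then

$$CR_i=\tfrac{|X|}3R_{i+1},\qquad R_{i+1}R_i^\top=\tfrac{|Y|}3C .$$

The first identity gives $C\mathcal J_{XY}\subseteq\mathcal J_{XY}$. For $Z\notin\{X,Y\}$, the second identity and (J2) give $C\mathcal J_{XZ}\subseteq R_1\mathcal J_{YZ}\subseteq\mathcal J_{XZ}$. The same inclusions hold for $C^\top$, because $C+C^\top\in\mathcal J_{XX}$.

Suppose another class orients $X$ and yields the matrix $\widetilde C$. After transposing if necessary, $\widetilde C=C$ in $G$. Then $(\widetilde C-C)R_0\in\mathcal J_{XY}$ vanishes in $G$, hence also in $H$. Since $C^\top R_0\ne CR_0$ in $H$, it follows that $\widetilde C=C$ in $H$ too. We have shown that for all $Z\ne X$,

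$$C\mathcal J_{XZ}\subseteq\mathcal J_{XZ},\qquad \mathcal J_{XZ}\mathcal J_{ZX}\subseteq\mathcal J_{XX}+\mathbb RC.\tag{2}$$

*Step 4: the completion.* Suppose first that $\mathcal J_{XX}$ has at most three relations, and put $\mathcal D=\mathcal J_{XX}+\mathbb RC$. For $|X|=3$, its basis $I,C,C^\top$ is a group. For $|X|=6$, its basis is $I,T,C,C^\top$, with

$$TC=CT=C,\qquad C^2=2C^\top,\qquad CC^\top=C^\top C=2(I+T).$$

Together with (2), this makes $\mathcal D$ a completion.

Otherwise, Step 1 shows that $\mathcal J_{XX}$ is spanned by the distance matrices of a hexagon $P$. The cells are its antipodal pairs. The matrix $W=P\odot C$ rotates the hexagon by one step, and
$$P=W+W^5,\qquad T=W^3,\qquad C=W+W^4 .$$
Let $\mathcal D$ be the span of the powers of $W$. It satisfies (D1), and it satisfies (D3) by (2). It remains to show $W\mathcal J_{XZ}\subseteq\mathcal J_{XZ}$ for $Z\ne X$.

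Let $d=\dim\mathcal J_{XZ}$, and fix a vertex $z\in Z$ in either graph. The colors $c(xz)$ split $X$ into $d$ parts. A singleton part would force $|Z|=6$ and give a perfect matching, by (J1). Hence $d\le3$.

The $z$-columns of the members of $\mathcal J_{XZ}$ form the space $V$ of functions that are constant on these parts. It is invariant under $P$, $T$ and $C$. There are two cases.

- Some part meets the three cells unequally. Applying $I+T$ to its indicator gives a nonconstant function in $V$ that is constant on cells. Modulo constants, $C$ acts on such functions as twice a rotation by $120^\circ$, so $V$ contains all of them. Thus $d=3$, the space $V$ consists of these functions, and $W=C/2$ on $V$.
- Every part meets the cells equally. Then either $d=1$, or $d=2$ and each part contains one vertex from each cell. Such a part consists of three consecutive or three alternate vertices of the hexagon. Invariance under $P$ excludes the first option. Thus $W=T$ on $V$.

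Which case occurs depends only on $d$, and not on $z$. So either $WS=CS/2$ for all $S\in\mathcal J_{XZ}$, or $WS=TS$ for all $S\in\mathcal J_{XZ}$. This proves (D2). ∎

*Proof of Theorem 4.1.* For the given radius, $\mathsf U_r$ and $\mathsf U_\infty$ coincide on $G$ and $H$. Suppose they do not distinguish the graphs. Lemmas 4.3–4.6 show that $\mathsf O_\infty$ does not distinguish any two paired components. Histograms add over components, so $\mathsf O_\infty\equiv$ 2-WL does not distinguish $G$ and $H$. The converse follows from $\mathsf U_r\preceq$ 2-WL. Proposition 2.4 transfers the result to networks. ∎

### 4.2 Subgraph Counts

We now drop all assumptions on the input graphs. A *pattern* is an unlabeled graph $F$ without isolated vertices. Let $\mathrm{sub}(F,G)$ be the number of subgraphs of $G$ isomorphic to $F$, not necessarily induced and with labels ignored. A model *counts* $F$ if it distinguishes all graphs on which this number differs.

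**Theorem 4.7.** *For a pattern $F$, the following are equivalent.*

1. *2-WL counts $F$.*
2. *2-WL-GNNs of radius three count $F$.*
3. *2-WL-GNNs of radius two count $F$, or $F=C_7$.*

The radii are optimal. By Proposition 3.2, radius two does not count $C_7$, and radius one does not count $C_4$.

A *homomorphic image* of $F$ is obtained by identifying the vertices within each class of a partition of $F$ into independent sets. We use two known results:

- The function $\mathrm{sub}(F,\cdot)$ is a linear combination of the numbers of homomorphisms from the homomorphic images of $F$ (see [6]).
- 2-WL counts $F$ iff all homomorphic images of $F$ have treewidth at most two [14, Theorem 1.3].

Arvind et al. [2] proved the "if" direction of the second result and analyzed its condition through maps onto $K_4$. We use the following form of that idea.

Call a graph *rich* if its vertices can be marked with $1,2,3,4$ so that each of the six pairs of distinct marks occurs on an edge. Adjacent vertices may have equal marks. A graph with a rich minor or a rich homomorphic image is itself rich, since marks can be pulled back.

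A rich graph has a homomorphic image with a $K_4$ minor. To obtain it, choose for each mark one vertex from every component of the subgraph induced by that mark, and identify the chosen vertices. Consequently, no pattern counted by 2-WL is rich.

A *short theta graph* consists of two *poles* joined by at least three internally disjoint paths. At most one of the paths has length three, and all others have length at most two. As usual, a *block* is a bridge or a maximal 2-connected subgraph.

**Lemma 4.8.** *Let $F$ be a pattern that is not rich, and let $B$ be a block of a homomorphic image of $F$. Then $B$ is an edge, a cycle of length at most seven, or a short theta graph. If $B=C_7$, then $F=C_7$.*

*Proof.* The following graphs are rich.

- *The path on eight vertices.* Use the marks $1,2,3,1,4,2,3,4$.
- *A hexagon with any further edge.* The cyclic marking $1,2,3,1,4,2$ misses only $\{3,4\}$, which a short chord, a pendant edge or a disjoint edge can supply. For a long chord, use $3,1,2,4,1,2$.
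- *A heptagon with any further edge.* It contracts to the previous case.
- *A quadrilateral or a pentagon with two chords.* Crossing chords give a $K_4$ minor. If the chords share a vertex, use $1,2,3,4,2$, starting at that vertex.

Suppose $B$ is not an edge, and let $L$ be a longest cycle in $B$. By the list, $L$ has length at most seven, and $B=L$ if the length is six or seven.

Assume that $L$ has length at most five. By 2-connectivity, an edge disjoint from $L$ would lie on a path of length at least three that meets $L$ exactly in its two ends. Replacing the shorter arc between these ends would give a longer cycle. So each vertex outside $L$ has all its neighbors on $L$. It has at least two, and no two are consecutive, so they are the two ends of one diagonal.

Thus $B$ consists of $L$ and paths of length at most two along diagonals. By the last item of the list, at most one diagonal is used. Hence $B$ is a cycle or a short theta graph.

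Finally, let $B=C_7$. Choose seven edges of $F$ that map onto the edges of $B$. If they do not form a 7-cycle, then two edges that are consecutive in $B$ have no common end in $F$. The chosen subgraph then has the path on eight vertices as a homomorphic image, which is impossible. So $F$ contains $C_7$, and by the list it has no further edge. ∎

Let $c$ be stable for $\mathsf U_r$ on $G$ and $H$, with $r\ge2$. A vertex function is *invariant* if its value depends only on $c(v)$. A matrix is *invariant* if it vanishes outside the close pairs and its other entries depend only on $c(uv)$. In both cases the dependence must be the same in both graphs. Invariant matrices are symmetric and closed under $\odot$. We identify vertex functions with diagonal matrices.

**Lemma 4.9.** *Let $B$ be one of the blocks in Lemma 4.8, with $r\ge3$ if $B=C_7$. For every root $\rho\in B$ and all invariant weights $f_b$, $b\in B$, the function*

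$$v\longmapsto\sum_{h}\ \prod_{b\in B}f_b(h(b))$$

*is invariant, where $h$ ranges over the homomorphisms from $B$ to the input graph with $h(\rho)=v$.*

*Proof.* We first establish two rules for invariant matrices $P,Q,R$ and invariant functions $e,f,g$.

*Rule 1. If $N=ePfQg$, then the restriction of $N+N^\top$ to the close pairs is invariant.*

For $c(u)\ne c(v)$, this follows from Lemma 2.2(b) and (c). For $c(u)=c(v)$, the entry equals
$$e(u)g(u)\sum_wf(w)\big(P(u,w)Q(w,v)+Q(u,w)P(w,v)\big).$$
Each summand is symmetric in $c(uw)$ and $c(wv)$, so stability and Lemma 2.2(b) suffice.

*Rule 2. The diagonal of $PfQgR$ is invariant.*

Let $n_v(\alpha\beta|\gamma)$ count the tuples $(x,y)$ with $c(vx)=\alpha$, $c(vy)=\beta$ and $c(xy)=\gamma$. It is symmetric in $\alpha$ and $\beta$. Apply stability to the pairs $vx$ of color $\alpha$, whose number is determined by $c(v)$. This shows that $c(v)$ determines $n_v(\alpha\beta|\gamma)+n_v(\alpha\gamma|\beta)$.

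Permuting the colors, we see that $c(v)$ determines all three pairwise sums of
$$n_v(\alpha\beta|\gamma),\qquad n_v(\alpha\gamma|\beta),\qquad n_v(\beta\gamma|\alpha).$$
Hence it determines each of these numbers. The colors $c(x)$ and $c(y)$ are determined by $c(v)$, $\alpha$ and $\beta$, so the rule follows.

Let $A$ be the adjacency matrix. By Rule 1 and $r\ge2$, a weighted path of length at most two contributes an invariant matrix, namely $A$ or $AfA$. The weight of the root is an invariant factor, which we omit where convenient.

*Edges and cycles of length at most six.* An edge gives the row sums of $Af$, which are invariant by Lemma 2.2(a). Cut a cycle at the root and two other vertices into three paths of length at most two, and apply Rule 2.

*Short theta graphs.* Let $p,q$ be the poles. Let $M$ be the entrywise product of the matrices of those paths of length at most two that do not have $\rho$ as an inner vertex. There is at least one such path, so $M$ is invariant.

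Suppose there is no path of length three. For $\rho=p$ we obtain the row sums of $Mf_q$, and for an inner vertex the diagonal of $Af_pMf_qA$. Both are invariant.

Suppose there is a path $p,a,b,q$. Up to symmetry, three positions of the root remain:

- For $\rho=p$, we obtain the diagonal of $(Af_aA)f_bAf_qM$.
- For $\rho=a$, we obtain the diagonal of $Af_pMf_q(Af_bA)$.
- For $\rho$ inside a path of length two, we obtain the diagonal of $A(M\odot N)A$, where $N=f_p(Af_aA)f_bAf_q$. It equals half the diagonal of $A\big(M\odot(N+N^\top)\big)A$, whose middle factor is invariant by Rule 1.

Rule 2 applies in each case.

*The 7-cycle.* Number the vertices $0,\dots,6$, with root $0$. By linearity, we may assume that each $f_i$ is the indicator of a vertex color $X_i$. Since $r\ge3$, walks of length three have close ends.

If $X_3=X_4$, cut the cycle at $0,2,5$. The path of length three contributes $(Af_3A)f_3A$. This matrix is symmetric, hence invariant by Rule 1.

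Otherwise, after reflecting the cycle if necessary, $X_0\ne X_3$. Cut at $0,3,5$ and put $N=f_0(Af_1A)f_2Af_3$. Since $f_0f_3=0$, we have $N=f_0(N+N^\top)f_3$, and $N+N^\top$ is invariant by Rule 1.

In both cases the other two paths have length two, and Rule 2 completes the proof. ∎

*Proof of Theorem 4.7.* Statements 2 and 3 each imply statement 1, because $\mathsf U_r\preceq$ 2-WL and 2-WL counts $C_7$ [2].

Conversely, assume that 2-WL counts $F$, so $F$ is not rich. Put $r=3$ if $F=C_7$, and $r=2$ otherwise. Let $c$ be a $\mathsf U_r$ certificate for $G$ and $H$. Root a component of a homomorphic image of $F$ at any vertex.

The rooted homomorphism count of this component is invariant, by induction over its tree of blocks. Take a block containing the root, weight each of its vertices by the rooted count of the part attached there, and apply Lemmas 4.8 and 4.9.

The vertex color histograms of $G$ and $H$ agree. Summing over the image of the root and multiplying over components, we see that every homomorphic image of $F$ has equally many homomorphisms to $G$ and to $H$. Hence $\mathrm{sub}(F,G)=\mathrm{sub}(F,H)$. Proposition 2.4 and $\mathsf U_2\preceq\mathsf U_3$ give statements 2 and 3. ∎

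For example, radius two counts every pattern with at most five edges, since such a pattern cannot be rich. It also counts the path with six edges, which is not rich because $K_4$ has no Euler trail.

### 4.3 Arbitrary Color Classes

Proposition 3.3 rules out Theorem 4.1 for arbitrary inputs. However, the obstruction disappears after a simple change of the input.

Let $G^\triangle$ have three vertices $v_1,v_2,v_3$ for each vertex $v$ of $G$. Label $v_a$ by its index $a$ and the label of $v$. Join the three copies by edges with a new label. For each edge $uv$, join all $u_a$ to all $v_b$ by edges with the label of $uv$.

Then $u_a$ and $v_b$ are close iff $u$ and $v$ are, so the cost of a layer grows by a constant factor. The use of three copies follows a classical principle: Jordan matrix algebras of size at least three retain the associative product of their entries [9].

**Proposition 4.10.** *For every $r$, $\mathsf U_r$ distinguishes $G^\triangle$ from $H^\triangle$ iff $\mathsf O_r$ distinguishes $G$ from $H$. In particular, 2-WL-GNNs of unrestricted radius applied to $G^\triangle$ have exactly the DP of 2-WL.*

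*Proof.* Suppose $\mathsf O_r$ does not distinguish $G$ and $H$, and let $e$ be its final coloring. By induction on the rounds, $e(u,v)$ determines $e(v,u)$. Color $u_av_b$ by the set $\{(a,b,e(u,v)),(b,a,e(v,u))\}$. Two pairs of equal color can be ordered so that their triples $(a,b,e(u,v))$ agree. A bijection $w\mapsto w'$ witnessing the stability of $e$ then lifts to $w_d\mapsto w'_d$. So the new coloring is stable, and its histograms agree.

Conversely, let $c$ be a $\mathsf U_r$ certificate for $G^\triangle$ and $H^\triangle$, and let $\{a,b,d\}=\{1,2,3\}$. The vertex $v_d$ is the only vertex of index $d$ joined to $v_b$ by an edge with the new label. By Lemma 2.2(c), $c(u_av_b)$ therefore determines $c(u_av_d)$. Likewise, it determines $c(u_dv_b)$. Hence the six colors $c(u_av_b)$ with $a\ne b$ determine one another.

Put $e(u,v)=c(u_1v_2)$. By Lemma 2.2(c), this color determines the multiset of tuples $(c(u_1w_3),c(w_3v_2))$. It therefore determines the multiset of tuples $(e(u,w),e(w,v))$. It also refines the initial colors and has equal histograms, so it is an $\mathsf O_r$ certificate. The last statement follows from Proposition 2.4 and $\mathsf O_\infty\equiv$ 2-WL. ∎

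## 5 Conclusion

The 2-WL-GNN of Damke et al. is considerably stronger than its original guarantee indicates. It matches 2-WL up to the optimal color class size of seven. On all graphs, it counts the same unlabeled subgraphs as 2-WL with radius three, and all but one of them with radius two. These statements concern the existence of weights in exact real arithmetic, and not whether training finds them.

Two questions remain open. The first is whether the unmodified network matches 2-WL on classes with unbounded color class size, such as planar graphs or graphs of maximum degree four. The second is which patterns with vertex and edge labels it can count.
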